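\documentclass[10pt,letterpaper,oneside]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\title[From PSO to CBO at Full Inertia]{From Particle Swarm Optimization\\ to Consensus-Based Optimization at Full Inertia:\\ A Sharp Consensus Threshold and Cauchy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consensus-based optimization (CBO) is usually derived from particle swarm optimization (PSO) by discarding memory and inertia. If both are kept, and drift and diffusion are coupled as in PSO, the known convergence conditions become empty as the inertia weight tends to one. We ask what the coupled swarm does when the attraction to the global best is weak. For finitely many particles with smoothed memory, the answer depends on one number $p$, the tail index of an isolated particle. If $p>1$, memory acts as friction, and the swarm reaches consensus with high probability from arbitrary initial positions, even at inertia weight one and uniformly in the inverse temperature. If $p<1$, consensus has probability zero. The threshold is thus neither mean-square nor almost sure stability of a particle. At the threshold, and for linear memory, the Brownian swarm converges to first-order CBO driven by Cauchy noise. Every pair of drift and noise strengths occurs in this limit, despite the coupling.
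\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
Interacting particle methods search for a minimizer of a cost function $J:\R^d\to\R$ using only its values. In \emph{particle swarm optimization} (PSO) \cite{KE}, each particle has inertia and is accelerated toward its personal best with strength $c_1$ and toward the global best with strength $c_2$. In \emph{consensus-based optimization} (CBO) \cite{PTTM,CJLZ}, particles without inertia or memory drift toward a weighted mean. The drift and noise strengths of CBO are separate parameters, while in PSO each $c_j$ fixes both.

Hoffmann, Kim and Teegavarapu \cite{HKT} imposed this coupling on CBO with memory and examined the mean-field convergence conditions of \cite{HQR}. They found admissible parameters for swarms that start very close to the minimizer. These parameters satisfy $c_1<(1-m)^2/840$, where $m$ is the inertia weight. None remain when $m=1$, when the memory buffer $\theta$ is zero, or in the limit of infinite inverse temperature $\alpha$. Since the conditions are only sufficient, the behavior of the swarm in these regimes was left undetermined.

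The admissible set of \cite{HKT} lies next to the axis $c_2=0$. We therefore ask: \emph{along which part of this axis does the coupled swarm actually reach consensus, and what does it converge to as $c_2\to0$ with inertia and memory kept?} We answer in terms of an index $p\in[0,\infty]$, the order at which the moments of an isolated particle stop decaying.
\begin{enumerate}
\item If $p>1$, the probability of exponential consensus tends to one as $c_2\to0$. This holds for all initial positions and includes $m=1$, $\theta=0$ and $\alpha=\infty$. For finite $\alpha$ the limit dynamics is noise-free CBO (Theorem~\ref{thm:above}).
\item If $p<1$, consensus has probability zero for all small $c_2>0$ (Theorem~\ref{thm:below}).
\item If $0<p\le1$ and the memory is linear, the limit dynamics is driven by $p$-stable noise (Theorem~\ref{thm:limit}). Near $p=1$ one obtains CBO with Cauchy noise and \emph{arbitrary} drift and noise strengths, already at $m=1$ (Corollary~\ref{cor:cauchy}).
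\end{enumerate}
The coupling explains the value $1$. The social noise kicks a particle by an amount of order $c_2$, and the cognitive noise amplifies a kick to order one with probability of order $c_2^p$. These bursts compete with a contraction whose rate is also of order $c_2$.

Earlier work falls into four groups. The first studies a single PSO particle whose attractors are frozen or prescribed, through its first two moments \cite{CK,Poli,CE} or its Lyapunov exponent \cite{EJH}. Bursts and power-law tails at stagnation were described in \cite{BB}. The second group treats interacting swarms. Our model comes from \cite{GP}, its zero-inertia limit is proved in \cite{CHQ}, and its convergence theory in \cite{HQR} requires friction. The recent results \cite{HHK,BHK} concern models without personal bests, and \cite{BDY} derives a small-step limit with exact memory but no momentum. The third group adds jumps to swarm methods by design \cite{KST,BIP}; in particular, \cite{AAFH} introduces CBO with stable noise. We know of no earlier consensus theorem for the present model at $m=1$, no matching non-consensus theorem, and no derivation of jump noise from it.

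The fourth group supplies our methods. Moment Lyapunov functions and their eigenfunctions are classical \cite{BS,GL}, as are power tails of affine recursions \cite{Kesten,Goldie}. Stable limits for sums along a fixed recursion are proved in \cite{DMMZ,GGL}, and stable reductions of slow-fast systems with multiplicative Gaussian noise are studied in \cite{TKM}. The singular effect of a small coupling on a random matrix product goes back to \cite{DH}. Here the forcing is fed back from the swarm and the index varies with $c_2$, so we prove the versions we need.

Section~\ref{sec2} presents the model and the isolated particle. Sections~\ref{sec3} and~\ref{sec4} treat the two sides of the threshold, and Section~\ref{sec5} proves the stable limit. Section~\ref{sec6} locates the threshold in parameter space. Section~\ref{sec7} discusses what remains open.

\section{Methods}\label{sec2}
\subsection{Models}
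Let $J$ be locally Lipschitz, $N\ge2$, $m\in(0,1]$, $\gamma=1-m$, $\kappa>0$, $\theta\ge0$ and $0\le\beta<\infty$. CBO with memory \cite{GP,HQR} is the system
\begin{equation}\label{eq:model}
\begin{split}
dX^i_t&=V^i_t\,dt,\qquad dY^i_t=k^i_t\,(X^i_t-Y^i_t)\,dt,\qquad k^i_t=\kappa\big[1+\theta+\tanh\big(\beta(J(Y^i_t)-J(X^i_t))\big)\big],\\
m\,dV^i_t&=-\gamma V^i_t\,dt+\lambda_1(Y^i_t-X^i_t)\,dt+\lambda_2(\overline Y_t-X^i_t)\,dt\\
&\quad+\sigma_1D(Y^i_t-X^i_t)\,dB^{1,i}_t+\sigma_2D(\overline Y_t-X^i_t)\,dB^{2,i}_t,
\end{split}
\end{equation}
for $i=1,\dots,N$. Here $D(x)=\operatorname{diag}(x)$ and the Brownian motions are independent. We always impose the PSO coupling
\begin{equation}\label{eq:coupling}
\lambda_j=\frac{c_j}{2},\qquad \sigma_j=\frac{c_j}{2\sqrt3},\qquad c_1,c_2>0 .
\end{equation}
The global best is $\overline Y_t=\sum_j\mathsf w^j_tY^j_t$, where $\mathsf w_t$ is any progressively measurable probability vector. Weights proportional to $e^{-\alpha J(Y^j_t)}$ give the weighted mean $m_\alpha(Y_t)$, and then \eqref{eq:model} has a unique strong solution. The $\mathsf{argmin}$ rule, $\alpha=\infty$, is also allowed. Statements about general weights apply to every weak solution. We call the memory \emph{linear} if $\beta=0$.

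The swarm starts at rest: $V^i_0=0$ and $Y^i_0=X^i_0$, with deterministic positions of diameter $R_0>0$. It \emph{reaches consensus} if all $V^i_t$ tend to zero and all $X^i_t,Y^i_t$ tend to one point.

\subsection{Slow and Fast Variables}
Put
\[
\eps=\frac{c_2}2,\qquad k=\kappa(1+\theta),\qquad \Gamma=\gamma+\frac{\lambda_1}{k}.
\]
Unless stated otherwise we work in one of the $d$ coordinates. Define
\[
Z^i=X^i-Y^i,\qquad U^i=(Z^i,V^i),\qquad G^i=\overline Y-X^i,\qquad Q^i=Y^i+\frac{\gamma Z^i+mV^i}{\Gamma}.
\]
With $\widetilde B^i_t=t+B^{2,i}_t/\sqrt3$, the system \eqref{eq:model} becomes
\begin{align}
dU^i&=AU^i\,dt+\Sigma U^i\,dB^{1,i}+\frac\eps mG^ie_2\,d\widetilde B^i-(k^i_t-k)Z^ie_1\,dt,\label{eq:U}\\
\Gamma\,dQ^i&=\eps G^i\,d\widetilde B^i-\sigma_1Z^i\,dB^{1,i}+\frac{\lambda_1}k(k^i_t-k)Z^i\,dt,\label{eq:Q}
\end{align}
where
\[
A=\begin{pmatrix}-k&1\\-\lambda_1/m&-\gamma/m\end{pmatrix},\qquad \Sigma=\begin{pmatrix}0&0\\-\sigma_1/m&0\end{pmatrix}.
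\]
In \eqref{eq:Q}, $\Gamma$ plays the role of friction. Because of the memory it is positive even when $\gamma=0$.

Let $\Pi$ be the orthogonal projection of $\R^N$ onto the vectors with zero sum. Put $x=\Pi Q$ and $s=(x,U)$. The vector $G$ is linear in $s$ with bounded random coefficients, and
\begin{equation}\label{eq:G}
|G|\le C|s|,\qquad |\Pi G+x|\le C|U| .
\end{equation}
Constants $c,C>0$ may depend on $N$, on fixed exponents and time horizons, and locally uniformly on $(m,c_1,k)$. They never depend on $\eps$ or on the weights.

For $\eta\le1$, the \emph{clipped system} is the linear SDE obtained by replacing the process $k^i_t$ by the nearest point of $[k-\eta,k+\eta]$, with the same weights and Brownian motions. It agrees with the swarm until some $|k^i_t-k|$ exceeds $\eta$. The \emph{free flow} $s^0_t$ is the case $\eps=\eta=0$, started from the same state. For the clipped system with $\eps\le1$, It\^o's formula and the Burkholder and Gronwall inequalities give
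\begin{equation}\label{eq:pert}
\Big\|\sup_{t\le T}|s_t-s^0_t|\Big\|_{L^2}\le C(\eps|s_0|+\eta|U_0|),\qquad
\Big\|\sup_{t\le T}\Big|\log\frac{|s_t|}{|s_0|}\Big|\Big\|_{L^2}\le C .
\end{equation}
These bounds also hold conditionally after any finite stopping time.

\subsection{The Isolated Particle}
Let $d\Phi=A\Phi\,dt+\Sigma\Phi\,dB$ with $\Phi_0=\mathrm{Id}$, and put
\[
\xi_t(u)=-\frac{\sigma_1}\Gamma\int_0^t\langle e_1,\Phi_ru\rangle\,dB_r,\qquad u\in\R^2 .
\]
Under the free flow, $U^i_t=\Phi^i_tU^i_0$ and $Q^i_t=Q^i_0+\xi^i_t(U^i_0)$, independently for different $i$. The first coordinate of $\Phi_tu$ solves
\begin{equation}\label{eq:scalar}
dZ'=-(2bZ'+\omega^2Z)\,dt-\frac{\sigma_1}mZ\,dB,\qquad 2b=k+\frac\gamma m,\quad \omega^2=\frac{k\gamma+\lambda_1}m .
\end{equation}
We define the moment Lyapunov function and the \emph{index} by
\[
g(q)=\lim_{t\to\infty}\frac1t\log\E\|\Phi_t\|^q,\qquad p=p(m,c_1,k)=\inf\{q>0:g(q)>0\}.
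\]

\begin{lemma}\label{lem:density}
For $|u|=1$, the law of $\Phi_1u$ has full support and a density that is jointly continuous in $u$ and its argument. The variables $\langle\Phi_1u,w\rangle$ with $|w|=1$, and $\xi_T(u)$ with $T\ge1$, have uniformly bounded densities.
\end{lemma}
\begin{proof}
In the coordinates $(y,z,w)=(Y,Z,Z')$, the drift is $kz\partial_y+w\partial_z-(2bw+\omega^2z)\partial_w$ and the noise is a multiple of $z\partial_w$. There is no Stratonovich correction, since $\Sigma^2=0$. Bracketing twice with the drift shows that the Lie ideal generated by $z\partial_w$ contains $w\partial_w-z\partial_z$ and $kz\partial_y-2w\partial_z$. Their bracket is $kz\partial_y+4w\partial_z$ up to sign. Hence the ideal contains $z\partial_y$, $w\partial_z$ and $w\partial_y$, and it spans $\R^3$ wherever $(z,w)\ne0$.

For smooth coefficients with bounded derivatives, this H\"ormander condition gives a transition density that is smooth in both points and rapidly decreasing in the terminal point, locally uniformly in the initial one \cite[\S3]{KS}. This applies to $(\xi_1(u),\Phi_1u)$, an invertible affine image of $(Y_1,Z_1,Z_1')$. Moreover, $\xi_T(u)$ equals $\xi_1(u)$ plus an independent linear form evaluated at $\Phi_1u$. Conditioning on that form and integrating gives the claims on densities.

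By the support theorem \cite{SV} with impulsive controls, the support of $\Phi_1u$ contains $e^{a\Sigma}e^{tA}e^{a'\Sigma}e^{(1-t)A}u$ for all $a,a'\in\R$ and $t\in(0,1)$. Choose $t$ so that $e^{(1-t)A}u$ and $e^{tA}e_2$ have nonzero first coordinates. These points then cover $\{z\neq0\}$.
\end{proof}

The next construction is that of \cite{Kesten,GL}.

\begin{lemma}\label{lem:eigen}
For each $q>0$ there is a probability measure $\nu_q$ on the unit circle such that $h_q(u)=\int|\langle u,w\rangle|^q\,\nu_q(dw)$ satisfies
\[
c|u|^q\le h_q(u)\le|u|^q,\qquad \E h_q(\Phi_tu)=e^{tg(q)}h_q(u).
\]
Both $g(q)$ and $h_q$ are continuous in $q$ and the parameters. The function $g(q)/q$ is strictly increasing, and $\min_{|u|=1}h_q(u)\to1$ as $q\to0$.
\end{lemma}
\begin{proof}
Map a probability measure $\nu$ to the normalization of $f\mapsto\int\E\big[|\Phi_1^\top w|^qf(\Phi_1^\top w/|\Phi_1^\top w|)\big]\nu(dw)$. A fixed point exists by the Schauder--Tychonoff theorem, and it makes $h_q$ an eigenfunction at $t=1$. By Lemma~\ref{lem:density}, $h_q>0$ on the circle, so the eigenvalue is $e^{g(q)}$.

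Let $\tilde h$ be another continuous $q$-homogeneous eigenfunction with this eigenvalue. Then $(\max\tilde h/h_q)h_q-\tilde h$ is a nonnegative eigenfunction with a zero on the circle, so it vanishes by full support. Applying this to $\tilde h(u)=\E h_q(\Phi_tu)$ gives the identity for all $t$. Uniqueness and weak compactness of the measures $\nu_q$ give continuity.

For $q<q'$, the strict Jensen inequality gives $\E h_{q'}(\Phi_1u)^{q/q'}<(e^{g(q')}h_{q'}(u))^{q/q'}$, uniformly on the circle. Thus $g(q)/q<g(q')/q'$. Finally, for $|u|=1$ and $q\le1$, Jensen's inequality and the density bound give
\[
e^{qg(1)}h_q(u)\ge e^{g(q)}h_q(u)\ge\inf_{|w|=1}\exp\big(q\,\E\log|\langle\Phi_1u,w\rangle|\big)\ge e^{-Cq}.\qedhere
\]
\end{proof}

In particular, $p>1$ if and only if $g(1)<0$, and $p<1$ if and only if $g(1)>0$. The formula for $h_q$ shows that it is subadditive for $q\le1$, that $h_q^{1/q}$ is a norm for $q\ge1$, and that $h_2$ is a quadratic form. For $q\le2$ the function $h_q^{1/2}$ is subadditive, so
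\begin{equation}\label{eq:holder}
|h_q(u+u')-h_q(u)|\le2|u|^{q/2}|u'|^{q/2}+|u'|^q .
\end{equation}

\begin{lemma}[Bursts]\label{lem:burst}
Let $0<|u|\le a$ and $T_a=\inf\{t:|\Phi_tu|\ge a\}$. If $p=0$, then $T_a<\infty$ almost surely. If $0<p<3/2$, put $h=h_p$. Then $\Phi_t\to0$ and $\xi_t\to\xi$ almost surely, and
\begin{equation}\label{eq:burst}
\P(T_a<\infty)\asymp(|u|/a)^p,\qquad \E\,\xi_{T_a}(u)^2\le C|u|^pa^{2-p},\qquad \P(|\xi(u)|>a)\le C(|u|/a)^p .
\end{equation}
Moreover, $\varphi(u)=\E e^{\ii\xi(u)}$ satisfies
\begin{equation}\label{eq:phi}
|1-\varphi(u)|\le C|u|^p,\qquad \frac{1-\varphi(u)}{h(u)}\to c_*>0\quad\text{as }u\to0 .
\end{equation}
The limit is unchanged if the parameters converge to $(m,c_1,k)$ while $u\to0$.
\end{lemma}
\begin{proof}
\emph{Step 1: Hitting probabilities.} By full support and the conditional Borel--Cantelli lemma, $\Phi_nu\to0$ on $\{T_a=\infty\}$. If $p=0$, then $h_q(\Phi_tu)$ is a submartingale for every $q$. Hence $h_q(u)\le a^q\,\P(T_a<\infty)$, and we let $q\to0$.

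If $0<p<3/2$, moments of $\Phi_t$ of order $q<\min(p,1)$ decay exponentially, locally uniformly in the parameters. So $\Phi_t\to0$, and $\xi$ exists and is continuous in probability in the parameters. Optional stopping gives
\[
\E[h(\Phi_{T_a}u);T_a<\infty]=h(u),\qquad
g(2)\,\E\int_0^{T_a\wedge t}h_2(\Phi_ru)\,dr\le\E h_2(\Phi_{T_a\wedge t}u)\le Ca^{2-p}h(u).
\]
Since $g(2)>0$, the first two bounds in \eqref{eq:burst} follow. Chebyshev's inequality gives the third.

\emph{Step 2: An approximate mean value property.} The strong Markov property gives
\[
1-\varphi(u)=\E\big[1-e^{\ii\xi_{T_a}(u)}\big]+\E\big[e^{\ii\xi_{T_a}(u)}(1-\varphi(\Phi_{T_a}u));T_a<\infty\big].
\]
The first term is $O(|u|^pa^{2-p})$, because $\xi_{T_a}(u)$ is centered. Taking $a=1$ shows that $\psi=(1-\varphi)/h$ is bounded. By Cauchy--Schwarz and \eqref{eq:burst}, replacing the exponential in the second term by $1$ costs $O(|u|^pa)$. Let $\mu_{u,a}$ be the law of $\Phi_{T_a}u$ under the Doob transform by $h$. We have shown that
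\begin{equation}\label{eq:mvp}
\psi(u)=\int\psi\,d\mu_{u,a}+O(\sqrt a),\qquad |u|\le a\le1,
\end{equation}
locally uniformly in the parameters.

\emph{Step 3: The limit.} Under the Doob transform, the density at time one is jointly continuous and positive on a dense open set. By compactness, the time-one laws from any two unit vectors are at total variation distance at most $1-2c$. Choose $R$ so that $T_R\le1$ has transformed probability at most $c/2$ from every unit vector. Then $\mu_{u,R}$ and $\mu_{u',R}$ are at distance at most $1-c$. By scaling and iteration, $\mu_{u,a}$ and $\mu_{u',a}$ are at distance at most $(1-c)^n$ whenever $|u|,|u'|\le aR^{-n}$.

By \eqref{eq:mvp}, $\psi$ therefore has a limit $c_*$ at zero. It is real because $\psi(-u)=\overline{\psi(u)}$. It is positive because $\xi(w)$ has a density, whence
\[
1-|\varphi(u)|\ge\P(T_1<\infty)\Big(1-\max_{|w|=1}|\varphi(w)|\Big)\ge c|u|^p .
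\]
If the parameters converge, then $\psi$ converges uniformly on each circle $|w|=a$. The last claim follows from \eqref{eq:mvp} by letting $a\to0$ afterwards.
\end{proof}

\section{PSO Parameter Coupling above the Threshold}\label{sec3}
We begin with $p>1$, where the drift dominates the bursts. Let $\mathrm{Lip}_R$ be the Lipschitz constant of $J$ on the $R$-neighborhood of the initial positions.

\begin{theorem}[Consensus]\label{thm:above}
Let $p>1$, and fix $q\in(1,2]$ with $q<p$. There are $\overline c_2,C>0$, depending only on $(q,m,c_1,k,N)$, such that the following holds for all $c_2\in(0,\overline c_2)$, all weights and all $R>0$. With probability at least
\begin{equation}\label{eq:prob}
1-Cd\Big[(R_0/R)^q+(\kappa\beta\,\mathrm{Lip}_R\,R_0)^q\,c_2^{\,q-1}\Big],
\end{equation}
the swarm reaches consensus with error $O(e^{-c_2t/(8\Gamma)})$. In particular, this probability tends to one as $c_2\to0$, and it equals one if $\beta=0$.

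If $\overline Y=m_\alpha(Y)$ with $\alpha<\infty$, then $X_{\Gamma t/\eps}$ converges in probability as $c_2\to0$, locally uniformly in $t$, to the solution of $\dot y^i=m_\alpha(y)-y^i$ with $y_0=X_0$.
\end{theorem}
\begin{proof}
\emph{Step 1: Decay for the clipped system.} Let $\mathsf u_n$ and $\mathsf x_n$ be the $L^q$ norms of $(\sum_ih_q(U^i_n))^{1/q}$ and $|x_n|$. By Lemma~\ref{lem:eigen} and \eqref{eq:pert},
\[
\mathsf u_{n+1}\le\big(e^{g(q)/q}+C\eps+C\eta\big)\mathsf u_n+C\eps\mathsf x_n,\qquad
\Big\|\sup_{[n,n+1]}|U|\Big\|_{L^q}\le C(\mathsf u_n+\eps\mathsf x_n).
\]
By \eqref{eq:Q} and \eqref{eq:G}, $x$ has drift $-\eps x/\Gamma+O((\eps+\eta)|U|)$ and diffusion coefficient $O(|U|+\eps|x|)$. For a centered random vector $M$ we have $\E|y+M|^q\le|y|^q+C\E|M|^q$. Applied conditionally, this gives
\[
\mathsf x_{n+1}\le\big(e^{-q\eps/\Gamma}\mathsf x_n^q+C(\mathsf u_n+\eps\mathsf x_n)^q\big)^{1/q}+C(\eps+\eta)(\mathsf u_n+\eps\mathsf x_n).
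\]
For a large $K$ and all small $\eps,\eta$, induction now yields
\begin{equation}\label{eq:decay}
\mathsf x_n\le|x_0|e^{-\eps n/(2\Gamma)},\qquad \mathsf u_n\le K\eps|x_0|e^{-\eps n/(2\Gamma)} .
\end{equation}
Indeed, $\mathsf u_0=0$, and the induction step requires only
\[
\big(e^{g(q)/q}+C\eps+C\eta\big)K+C\le Ke^{-\eps/(2\Gamma)},\qquad e^{-\eps/\Gamma}+C_K(\eps^q+\eps\eta)\le e^{-\eps/(2\Gamma)} .
\]
The first holds because $g(q)<0$, and the second because $q>1$.

\emph{Step 2: Removing the clipping.} Summing over $n$ gives
\[
\E\sup_{t\ge0}|U_t|^q\le C\eps^{q-1}R_0^q,\qquad \Big\|\int_0^\infty|U_t|\,dt\Big\|_{L^q}\le CR_0,\qquad \sum_ne^{\eps n/(4\Gamma)}\sup_{[n,n+1]}|s|\in L^q .
\]
The derivatives of $X^i$ and $Y^i$ are $O(|U|)$, so the clipped system reaches consensus at the stated rate. Suppose that none of its $X^i,Y^i\in\R^d$ moves by $R$, and that $\kappa\beta\,\mathrm{Lip}_R\sup_{i,t}|X^i_t-Y^i_t|<\eta$. Then the clipping is never active. By Markov's inequality, summed over the coordinates, this fails with probability at most
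\[
Cd\big[(R_0/R)^q+(\kappa\beta\,\mathrm{Lip}_R\,R_0/\eta)^q\eps^{q-1}\big].
\]
A fixed small $\eta$ gives \eqref{eq:prob}.

\emph{Step 3: The limit.} Take instead $\eta=\eps^{(q-1)/(2q)}$. The clipping is still inactive with probability tending to one. By Burkholder's inequality and \eqref{eq:decay}, the supremum of the martingale part of \eqref{eq:Q} has $q$-th moment at most $C\eps^{q-1}R_0^q$. Hence
\[
Y^i_t=X^i_0+\frac\eps\Gamma\int_0^t(\overline Y_r-Y^i_r)\,dr+\mathcal E^i_t,\qquad \Big\|\sup_t|\mathcal E_t^i|\Big\|_{L^q}\le C\eta R_0 .
\]
Since $m_\alpha$ is locally Lipschitz, Gronwall's inequality finishes the proof.
\end{proof}

\section{PSO Parameter Coupling below the Threshold}\label{sec4}
Now let $p<1$. We show in Section~\ref{sec41} that a burst occurs before the drift has time to act, and in Section~\ref{sec42} that bursts increase the logarithm of the swarm size on average. Section~\ref{sec43} combines the two facts. We use the clipped system with $\eta=\eps$. All terms $o(1)$ refer to $\eps\to0$ and are uniform in the state, the weights and the clipped rates.

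\subsection{Waiting for a Burst}\label{sec41}
\begin{lemma}\label{lem:wait}
Fix a sufficiently small $\delta>0$. Start from $|x_0|=1$ and $|U_0|\le\delta$, and let $\tau$ be the first time that $|U_t|\ge\delta|x_t|$ or $|x_t-x_0|\ge1/2$. Then $\eps\E\tau=o(1)$ and, with $C$ independent of $\delta$,
\[
\E\log|x_\tau|\ge-C\delta^2-o(1),\qquad \P(|U_\tau|=\delta|x_\tau|)\ge1-C\delta^2-o(1).
\]
\end{lemma}
\begin{proof}
Before $\tau$ we have $1/4\le|G|\le C$ by \eqref{eq:G}. While also $|U|<K\eps$, the process $S=\sum_iV^i/\eps$ is bounded, its drift is bounded, and its quadratic variation grows at rate at least $c$. It\^o's formula for $e^{aS}$ with $a$ large shows that such a period has expected length at most $C_K$.

Fix $q\in(p,1)$ and let $H=\sum_ih_q(U^i)$. By subadditivity and \eqref{eq:pert},
\[
\E[H_{t+1}\mid\mathcal F_t]\ge e^{g(q)}H_t-C\eps^q\quad\text{on }\{\tau>t\}.
\]
Restart the clock at a stopping time before $\tau$ at which $|U|\ge K\eps$. With $C'=C/(e^{g(q)}-1)$, the sequence $e^{-ng(q)}(H_n-C'\eps^q)$ stopped at $\lceil\tau\rceil$ is a submartingale. For $K$ large it starts above $\eps^q$. Also $\E[H_{\lceil\tau\rceil}\mid\mathcal F_\tau]\le C$, so
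\[
\eps^q\le C\,\P(\tau\le n)+Ce^{-ng(q)} .
\]
Thus $\P(\tau\le n)\ge c\eps^q$ for some $n=O(\log(1/\eps))$. Alternating the two kinds of period gives $\E\tau\le C\eps^{-q}\log(1/\eps)=o(1/\eps)$ on the original clock.

Before $\tau$, the drift of $\sum_ih_2(U^i)$ is at least $c|U|^2-C\eps$. Hence $\E\int_0^\tau|U|^2dt\le C\delta^2+o(1)$. The process $x$ has drift $O(\eps)$ and quadratic variation rate $O(|U|^2+\eps^2)$. It\^o's formula for $\log|x|$ and $|x-x_0|^2$ gives the two remaining bounds.
\end{proof}

\subsection{The Effect of a Burst}\label{sec42}
Let $0<p<1$. Under the free flow from $s=(x,u)$, the slow variable converges to $x_\infty=x+\Pi(\xi^i(u^i))_{i\le N}$. Define
\[
F(s)=\E\log|x_\infty| .
\]

\begin{lemma}\label{lem:gain}
The function $F$ is continuous on $\{s\ne0\}$, satisfies $F(as)=F(s)+\log a$ for $a>0$, and is a martingale along the free flow. Moreover, $\P(|x_\infty|\le t)\le Ct^{1/3}$ for $|s|=1$, and
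\begin{equation}\label{eq:gain}
F(x,u)\ge c|u|^p\qquad\text{for }|x|=1\text{ and all sufficiently small }|u| .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: Small values of $x_\infty$.} The standard basis vectors $\mathbf e_i$ of $\R^N$ satisfy $|\Pi\mathbf e_i|^2\ge1/2$. So Lemma~\ref{lem:density} gives $\P(|x_\infty|\le t)\le Ct/|u|$ for every $x$. We claim that
\begin{equation}\label{eq:small}
\P(|x_\infty|\le t)\le C|u|^pt^{1/3}\qquad\text{for }|x|=1,\ t\le1/2 .
\end{equation}
Put $a=t^{1/3}$. If $|u|\ge a$, the preceding bound suffices. If $|u|<a$, we use \eqref{eq:burst}. The probability that no $|U^i|$ reaches $a$, and yet $|x_\infty-x|\ge1/2$, is at most $C|u|^pa^{2-p}$. The probability that some $|U^i|$ reaches $a$, and then $|x_\infty|\le t$, is at most $C(|u|/a)^pt/a$. This proves \eqref{eq:small}.

These bounds and the upper tail in \eqref{eq:burst} make $\log|x_\infty|$ uniformly integrable over $|s|=1$. As $x_\infty$ is linear in $s$, every claim except \eqref{eq:gain} follows.

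\emph{Step 2: A fractional Laplacian.} Let $t<1/2$ and $R>2$. Choose a smooth $f$ on $\R^N$, constant near infinity, that equals $\log|y|$ for $t\le|y|\le R$. We require $\log|y|\le f(y)\le\log t$ for $|y|\le t$, and $0\le f(y)\le\log|y|$ for $|y|\ge R$. For $|x|=1$, \eqref{eq:small} gives
\[
F(x,u)\ge\E f(x_\infty)-C|u|^pt^{1/3}.
\]
The characteristic function of $x_\infty-x$ at $\zeta$ is $\prod_i\varphi((\Pi\zeta)_iu^i)$. By Fourier inversion, \eqref{eq:phi} and dominated convergence, uniformly in $|x|=1$,
\[
\E f(x_\infty)=c'\sum_ih(u^i)\int_0^\infty\big[f(x+r\Pi\mathbf e_i)+f(x-r\Pi\mathbf e_i)\big]\frac{dr}{r^{1+p}}+o(|u|^p)\qquad\text{as }u\to0 .
\]
Here we used $f(x)=0$, and $c'=c_*/\int_0^\infty(2-2\cos r)r^{-1-p}dr$.

Cauchy--Schwarz gives $|x+y||x-y|\ge\big|1-|y|^2\big|$. Up to an error $CR^{-p}\log R$, each integral is therefore at least $|\Pi\mathbf e_i|^p$ times
\[
\int_0^\infty\log|1-r^2|\,\frac{dr}{r^{1+p}}=\frac\pi p\cot\frac{\pi p}2 .
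\]
This is positive because $p<1$. Choosing first $R$, then $t$, and then $|u|$ proves \eqref{eq:gain}.
\end{proof}

\subsection{Proof of Absence of Consensus}\label{sec43}
\begin{theorem}[No Consensus]\label{thm:below}
Let $p<1$. There is $\overline c_2>0$, depending only on $(m,c_1,k,N)$, such that for all $c_2\in(0,\overline c_2)$ and all weights, the swarm reaches consensus with probability zero. If $\beta=0$, its trajectory is almost surely unbounded.
\end{theorem}
\begin{proof}
\emph{Step 1: Reduction.} Choose a coordinate with $s_0\ne0$. Then $s_t\ne0$ for all $t$, since $\log|s_t|$ has bounded coefficients. If consensus is reached, then $s_t\to0$ and $k^i_t\to k$. On that event the swarm coincides, for some integer $n$, with the system clipped from time $n$ on. If $\beta=0$, no clipping is needed. It thus suffices to show that $s_t$ is almost surely unbounded for the clipped system started from any $s\ne0$.

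We divide time into cycles of finite length. Over each cycle, a function that differs boundedly from $\log|s|$ will have an increment with conditional mean at least $c$ and conditional second moment at most $C$. The strong law for martingale differences then shows that $|s|$ is unbounded. The second moment bounds follow from \eqref{eq:pert}, so we check only the means. By homogeneity we may rescale $s$ at any stopping time.

\emph{Step 2: The case $0<p<1$.} We use $F$. Fix $\delta$ so small that $\delta^2$ is negligible compared with $\delta^p$. By Lemma~\ref{lem:wait} and \eqref{eq:gain},
\[
\E F(s_\tau)\ge\E\log|x_\tau|+c\delta^p\,\P(|U_\tau|=\delta|x_\tau|)\ge2c_0
\]
for some $c_0>0$ and all small $\eps$. Choose $\delta'<\delta$ such that $F(x,u)\le c_0$ when $|x|=1$ and $|u|\le\delta'$. From any state with $|U|\le\delta'|x|$, waiting until $\tau$ then gains at least $c_0$ on average.

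Under the free flow, $U_T\to0$ and $x_T\to x_\infty$ in probability, uniformly over $|s_0|=1$. By Lemma~\ref{lem:gain} and \eqref{eq:pert}, we can therefore fix $T$ such that $\P(|U_T|\le\delta'|x_T|)\ge1/2$ for all small $\eps$ and all $s_0\neq0$.

A cycle consists of running for time $T$ and then, only if $|U_T|\le\delta'|x_T|$, waiting until $\tau$. The first part changes $F$ by $o(1)$ on average, by \eqref{eq:pert} and because $F$ is a continuous martingale function for the free flow. The mean gain per cycle is at least $c_0/2-o(1)$.

\emph{Step 3: The case $p=0$.} We use $\log|s|$ and fix a small $\delta$. Suppose first that $|s_0|=1$ and $|U_0|\ge\delta|x_0|$. Lemma~\ref{lem:density} gives $\E\log_-|s^0_T|\le C_\delta$ for every $T\ge1$. Given $R$, Lemma~\ref{lem:burst} and compactness provide $T$ such that $|s^0_t|$ exceeds $2R$ before time $T$ with probability at least $3/4$. Run the clipped system until time $T$ or until $|s|=R$. By \eqref{eq:pert}, this run gains at least $\frac12\log R-C_\delta-1$ on average for small $\eps$.

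A cycle first waits until $\tau$ if $|U|<\delta|x|$, and then makes this run if $|U|\ge\delta|x|$. The wait changes $\log|s|$ by at most $2$. By Lemma~\ref{lem:wait}, the run takes place with probability at least $1/2$. A large $R$ gives a positive mean gain.
\end{proof}

\begin{remark}
Let $0<p<1$ and $\beta=0$. At $c_2=0$ every particle comes to rest almost surely, from any initial state. An arbitrarily weak attraction to the global best makes the swarm unbounded.
\end{remark}

\section{PSO Parameter Coupling and CBO with Stable Noise}\label{sec5}
In this section $\beta=0$ and $\overline Y=m_\alpha(Y)$ with $\alpha<\infty$. The parameters $(m,c_1,k)$ may depend on $\eps$. We assume that they converge in $(0,1]\times(0,\infty)^2$ to a limit with index $p\in(0,1]$. We write $p_\eps$ for their own index, so that $p_\eps\to p$, and use the time scale $n_\eps=\eps^{-p_\eps}$. Throughout, $\eps$ is small.

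\subsection{Response to a Bounded Signal}
For a progressively measurable scalar signal $G$, define $W=W[G]$ and $M=M[G]$ by
\[
dW=AW\,dt+\Sigma W\,dB^1+\frac1mGe_2\,d\widetilde B,\qquad \Gamma\,dM=\frac{G}{\sqrt3}\,dB^2-\sigma_1\langle e_1,W\rangle\,dB^1,
\]
with zero initial values. Both are linear in $G$. By \eqref{eq:U} and \eqref{eq:Q},
\begin{equation}\label{eq:resp}
U^i=\eps W[G^i],\qquad Q^i_t=X^i_0+\frac\eps\Gamma\int_0^tG^i\,dr+\eps M_t[G^i].
\end{equation}

\begin{lemma}\label{lem:resp}
If $|G|\le K$, then $\sup_t\E|W_t|^{3p/4}\le C_K$. For all integers $n\ge1$ and all $a\ge1$,
\[
\P\Big(\sup_{t\le n}(|W_t|+|M_t|)\ge a\Big)\le C_K\,\Omega\,a^{-p_\eps},\qquad \Omega=n\Big(\frac1n\E\int_0^nG^2\,dt\Big)^{p_\eps/4}.
\]
\end{lemma}
\begin{proof}
Write $W_{j+1}=\Phi^{(j)}W_j+r_j$, where $\Phi^{(j)}$ is the free flow over $[j,j+1]$. Then $\E|r_j|^2\le C\E\int_j^{j+1}G^2dt$. Since $h_{3p/4}$ is subadditive and $g(3p/4)\le-c$, the moment bound follows.

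Let $h=h_{p_\eps}$, and let $\tau$ be the minimum of $n$ and the first time that $|W|=a/2$. Switch the signal off after $\tau$. Then $\E h(W_\tau)=\E h(W_n)$. Since $2p_\eps/(4-p_\eps)\le3p/4$, the bound \eqref{eq:holder} and H\"older's inequality give
\[
\E h(W_{j+1})-\E h(W_j)\le C_K(\E|r_j|^2)^{p_\eps/4}.
\]
Summing and using Jensen's inequality, we find $\E h(W_\tau)\le C_K\Omega$. This bounds the probability that $|W|$ reaches $a/2$. The drift of $h_2(W)$ is at least $c|W|^2-CG^2$, so
\[
\E M_\tau^2\le C\,\E h_2(W_\tau)+C\,\E\int_0^nG^2dt\le C_K\Omega\,a^{2-p_\eps}.
\]
Doob's inequality completes the proof.
\end{proof}

\subsection{Response to a Constant Signal}
Let $L$ be the symmetric stable process with $\E e^{\ii\zeta L_t}=e^{-t|\zeta|^p}$. For fixed parameters, the next lemma is of the type proved in \cite{DMMZ,GGL}. As there, the total response to one kick determines the limit, and the constant has the form found in \cite{Goldie}.

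\begin{lemma}\label{lem:stable}
There is $\varsigma>0$, depending only on the limit parameters, such that $\eps M_n[1]$ converges in law to $\varsigma L_t$ whenever $\eps\to0$ and $n/n_\eps\to t$.
\end{lemma}
\begin{proof}
We compute the characteristic function at $\zeta=1$. Replacing $\eps$ by $\zeta\eps$ multiplies the limiting exponent by $|\zeta|^p$.

\emph{Step 1: One time step.} Let $S_n=M_\infty[\mathbf 1_{[0,n)}]$ and $\chi_n=\E e^{\ii\eps S_n}=\E[e^{\ii\eps M_n}\varphi(\eps W_n)]$. By Lemma~\ref{lem:resp}, $\chi_n-\E e^{\ii\eps M_n}\to0$ uniformly in $n$. Linearity and the Markov property give $\chi_{n+1}-\chi_n=\E[e^{\ii\eps M_n}R_\eps(W_n)]$, where
\[
R_\eps(w)=\E\big[e^{\ii\eps\xi(w)}(e^{\ii\eps S_1}-1)\big]=\E\big[e^{\ii\eps(\xi_1(w)+M_1)}\varphi(\eps(\Phi_1w+W_1))\big]-\varphi(\eps w).
\]
The variable $\xi_1(w)+M_1$ is centered and has all moments. So the second expression and \eqref{eq:phi} give, locally uniformly in $w$,
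\[
n_\eps R_\eps(w)\to-c_*\mathcal D(w),\qquad \mathcal D(w)=\E h(\Phi_1w+W_1)-h(w),
\]
where $\mathcal D$ is computed at the limit parameters. The first expression and Cauchy--Schwarz give
\[
|R_\eps(w)|\le|R_\eps(0)|+2|1-\varphi(\eps w)|^{1/2}|R_\eps(0)|^{1/2}\le Cn_\eps^{-1}(1+|w|^{p_\eps/2}).
\]
By Lemma~\ref{lem:resp}, the variables $n_\eps R_\eps(W_n)$ are uniformly integrable.

\emph{Step 2: Averaging.} Fix $j$. In the formula for $n_\eps(\chi_{n+1}-\chi_n)$, replace $M_n$ by $M_{n-j}$, and replace $W_n$ by the response to the signal on $[n-j,n)$. The latter is independent of $M_{n-j}$ and has the law of $W_j$. Since $g(3p/4)\le-c$, the error vanishes as $\eps\to0$ and then $j\to\infty$, uniformly in $n\ge j$. For the same reason, at the limit parameters $W_j$ converges in law to a stationary variable $W_\infty$. Hence, uniformly in $n\ge\sqrt{n_\eps}$,
\[
\chi_{n+1}=\Big(1-\frac{c_*\E\mathcal D(W_\infty)}{n_\eps}\Big)\chi_n+o(1/n_\eps).
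\]
The earlier steps change $\chi_n$ by $o(1)$ in total. This proves the lemma with $\varsigma^p=c_*\E\mathcal D(W_\infty)$, provided that this number is positive.

\emph{Step 3: Positivity.} We work at the limit parameters, with $W_\infty$ independent of $(\Phi_1,W_1)$. Let $f_R=\min(h,R)$. By stationarity, \eqref{eq:holder} and dominated convergence,
\[
\E\mathcal D(W_\infty)=\lim_{R\to\infty}\E\big[f_R(W_\infty)-f_R(\Phi_1W_\infty)\big].
\]
The function $f_R(w)-\E f_R(\Phi_1w)$ is nonnegative by Jensen's inequality. By scaling and full support, it is at least $cR$ when $R\le h(w)\le2R$. If the limit were zero, dyadic summation would therefore give $\P(|W_\infty|>a)=o(a^{-p})$.

To exclude this, write the stationary solution by variation of constants and reverse time. The kernel of its first coordinate is the second component of the solution of $dy=A^\top y\,dt+\Sigma^\top y\,dB$ with $y_0=e_1$. This component solves \eqref{eq:scalar} with $Z_0=0$ and $Z'_0=1$. Thus the first coordinate of $W_\infty$ has the law of
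\[
\frac1m\int_0^\infty\langle e_1,\Phi_te_2\rangle\,d\widetilde B_t .
\]
Given $\Phi$, this variable is Gaussian. By \eqref{eq:burst} and the strong Markov property at $T_a$, its conditional variance exceeds $ca^2$ with probability at least $ca^{-p}$. So $\P(|W_\infty|>a)\ge ca^{-p}$ for $a\ge1$, as required.
\end{proof}

\subsection{Proof of Convergence of the Swarm}
\begin{theorem}[Stable Limit]\label{thm:limit}
In the setting of this section, assume that $\eps n_\eps\to\ell\in[0,\infty)$. Then the finite-dimensional distributions of $(X_{n_\eps t})_{t\ge0}$ converge to those of the solution of
\begin{equation}\label{eq:limit}
dy^i_t=\frac\ell\Gamma\big(m_\alpha(y_t)-y^i_t\big)\,dt+\varsigma\,D\big(m_\alpha(y_{t-})-y^i_{t-}\big)\,dL^i_t,\qquad y_0=X_0 .
\end{equation}
Here the $Nd$ coordinates of $(L^1,\dots,L^N)$ are independent copies of $L$, and $\Gamma$ is evaluated at the limit parameters.
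\end{theorem}
\begin{proof}
We now treat all coordinates together. The signal is $G=\mathcal G(Y,Z)$, where $\mathcal G^i(y,z)=m_\alpha(y)-y^i-z^i$ is locally Lipschitz and of linear growth. In particular, \eqref{eq:limit} has a unique global solution. Fix a horizon $Tn_\eps$.

\emph{Step 1: Freezing the signal.} First replace $\mathcal G$ by a bounded Lipschitz function. For $\Delta>0$, put $t_j=j\lceil\Delta n_\eps\rceil$, and let $\overline G=\mathcal G(Q_{t_j},0)$ on $[t_j,t_{j+1})$. By Lemma~\ref{lem:resp}, $U_t\to0$ in probability, uniformly in $t$.

The increment of $\eps M$ after $t_j$ is the sum of the free response to $U_{t_j}$, which is negligible, and the response to the later signal. For fixed $a>0$ and small $\Delta$, Lemma~\ref{lem:resp} thus gives
\[
\P(|Q_t-Q_{t_j}|>a)\le C\Delta a^{-p}+o(1),\qquad t\in[t_j,t_{j+1}].
\]
Hence the time average of $\E|G-\overline G|^2$ tends to zero as $\eps\to0$ and then $\Delta\to0$. Applying Lemma~\ref{lem:resp} to $G-\overline G$, we obtain in the same limit
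\begin{equation}\label{eq:freeze}
\eps\sup_{t\le Tn_\eps}\big(|W_t[G-\overline G]|+|M_t[G-\overline G]|\big)\to0\quad\text{in probability.}
\end{equation}

\emph{Step 2: An Euler scheme.} Let $\mathsf L_l\in\R^{Nd}$ collect the variables $\eps M_{t_{l+1}}[\mathbf 1_{[t_l,t_{l+1})}]$ of all particles and coordinates. It is independent of $\mathcal F_{t_l}$. Its entries are independent and converge in law to $\varsigma L_\Delta$, by Lemma~\ref{lem:stable}. The response that remains after $t_{l+1}$ is again negligible. By \eqref{eq:resp} and \eqref{eq:freeze},
\[
Q_{t_j}=X_0+\sum_{l<j}D\big(\mathcal G(Q_{t_l},0)\big)\Big(\frac{\ell\Delta}\Gamma\mathbf 1+\mathsf L_l\Big)+\mathcal E_j,\qquad \max_j|\mathcal E_j|\to0\text{ in probability.}
\]
Let $\Delta\to0$ so slowly with $\eps$ that these limits persist and the random walk with steps $\mathsf L_l$ converges to $\varsigma(L^1,\dots,L^N)$.

We use the following case of \cite[Theorem 5.4]{KP}. Suppose that $y^n=H^n+\int f(y^n_-)\,dL^n$, where $f$ is bounded and Lipschitz, and the adapted processes $H^n$ converge uniformly in probability to a constant. Suppose that the $L^n$ are random walks whose identically distributed steps are independent of the past, and that they converge in law to a L\'evy process. Then $y^n$ converges in law, in the Skorokhod topology, to the solution of the limiting equation. This gives convergence of the grid values of $Q$. With Step 1, it proves the theorem for bounded $\mathcal G$.

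\emph{Step 3: Removing the truncation.} Given $\delta>0$, choose $R$ such that the solution of \eqref{eq:limit} satisfies $\sup_{t\le T+1}|y_t|<R$ with probability greater than $1-\delta$. Truncate $\mathcal G$ outside a ball of radius $K>R$. By Step 2, for small $\eps$ all $|Q_{t_j}|$ are less than $R$ with probability at least $1-\delta$. On that event, $\overline G$ coincides with an adapted signal bounded by $CR$.

Lemma~\ref{lem:resp} for this signal, together with \eqref{eq:resp} and Step 1, shows that $\sup_{t\le Tn_\eps}(|Q_t|+|U_t|)\le K'$ with probability at least $1-2\delta$ for small $\eps$. Here $K'$ depends on $R$, $T$ and $\delta$, but not on $K$. If $K$ is large compared with $K'$, the truncation is inactive on this event.
\end{proof}

For fixed parameters, $\ell=0$ if $p<1$ and $\ell=1$ if $p=1$. In the latter case the noise is Cauchy, and a time change does not alter the ratio of noise to drift. That ratio can nevertheless be chosen freely, by moving $p_\eps$ within a window of width $1/\log(1/\eps)$.

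\begin{corollary}[Independent Drift and Noise]\label{cor:cauchy}
Let $m=1$ and $\theta=\beta=0$. For any $\lambda,\sigma>0$ there are parameters satisfying \eqref{eq:coupling}, with $c_2\to0$, along which the swarm converges, after a linear time change and in finite-dimensional distributions, to the solution of
\[
dy^i_t=\lambda\big(m_\alpha(y_t)-y^i_t\big)\,dt+\sigma D\big(m_\alpha(y_{t-})-y^i_{t-}\big)\,dL^i_t
\]
with standard Cauchy noise. The pair $(c_1,\kappa)$ tends to a limit that does not depend on $(\lambda,\sigma)$.
\end{corollary}
\begin{proof}
Here $k=\kappa$. Take $c_1=k^2/2$. Then $\widetilde Z=e^{kt/2}Z$ turns \eqref{eq:scalar} into $d\widetilde Z'=-\sigma_1\widetilde Z\,dB$. Let $\Lambda$ be the moment Lyapunov function of this equation with $\sigma_1=1$. Brownian scaling gives
\[
g(q)=\sigma_1^{2/3}\Lambda(q)-\frac{kq}2=\frac k2\big[(k/6)^{1/3}\Lambda(q)-q\big].
\]
The flow of $(\widetilde Z,\widetilde Z')$ has determinant one, so $\Lambda\ge0$. By Lemma~\ref{lem:eigen}, $\Lambda(q)/q$ is continuous and strictly increasing, so $\Lambda>0$. The index therefore equals $q$ when $k=6(q/\Lambda(q))^3$.

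Let $\Gamma$ and $\varsigma$ correspond to $q=1$. Put $\ell=\Gamma\varsigma\lambda/\sigma$, and choose $k$ so that $p_\eps=1+\log\ell/\log(1/\eps)$. Then $\eps n_\eps=\ell$. Apply Theorem~\ref{thm:limit} and speed up time by the factor $\sigma/\varsigma$.
\end{proof}

\section{Tradeoff and Gap Analysis}\label{sec6}
The index does not depend on $J$, $\alpha$, $\beta$, $N$ or $d$. It depends on $\kappa$ and $\theta$ only through $k$. We have no closed formula for it, but the threshold can be located as follows.

\begin{proposition}\label{prop:index}
\begin{enumerate}
\item[(i)] $p>2$ if and only if $c_1^2<12(km+\gamma)(c_1+2k\gamma)$. This holds for every $m\in(0,1]$ if $c_1<12\min(1,k)$.
\item[(ii)] For fixed $m$ and $k$, we have $p<1$ for all large $c_1$.
\item[(iii)] If $m=1$, $c_1=rk$ with $r>0$ fixed, and $k\to0$, then $p\to\max(48/r-2,0)$.
\end{enumerate}
\end{proposition}
\begin{proof}
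(i) The second moments of \eqref{eq:scalar} solve a linear system with characteristic polynomial
\[
(\mu+2b)(\mu^2+4b\mu+4\omega^2)-2\sigma_1^2/m^2 .
\]
Its largest real root is $g(2)$, and it is increasing on $[0,\infty)$. So $g(2)<0$ if and only if $\sigma_1^2<4bm^2\omega^2$, which is the stated inequality.

(ii) Rescale time in \eqref{eq:scalar} so that the noise coefficient equals one. The other two coefficients become $2b(\sigma_1/m)^{-2/3}$ and $\omega^2(\sigma_1/m)^{-4/3}$, and both tend to zero. The proof of Lemma~\ref{lem:eigen} applies for all real values of these coefficients. Hence $(\sigma_1/m)^{-2/3}g(1)\to\Lambda(1)>0$.

(iii) We use the standard small-noise averaging. Put $E=\lambda_1-k^2/4$ and $\widetilde Z=e^{kt/2}Z$, and write $(\sqrt E\widetilde Z,\widetilde Z')=\rho(\cos\phi,\sin\phi)$. The generator $\mathcal L$ is the rotation $-\sqrt E\,\partial_\phi$ plus a noise term, and
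\[
\mathcal L\rho^q=\frac{\sigma_1^2}{E}f(\phi)\rho^q,\qquad f(\phi)=\frac q2\cos^2\phi\,\big(1+(q-2)\sin^2\phi\big).
\]
The mean of $f$ is $\overline f=q(q+2)/16$. Let $f_1$ be a periodic primitive of $f-\overline f$. Then $H=\rho^q(1+\sigma_1^2E^{-3/2}f_1)$ satisfies $\mathcal LH=(\sigma_1^2\overline f/E+O(k^{3/2}))H$. Since $\sigma_1^2/E=c_1/6+O(k^2)$,
\[
g(q)=\frac{kq}{2}\Big(\frac{r(q+2)}{48}-1\Big)+O(k^{3/2}).\qedhere
\]
\end{proof}

\begin{table}[h!]
\centering
\begin{tabular}{|l|c|c|}
\hline
Property & Index & Limit of $c_1/k$ at the boundary\\
\hline
An isolated particle is mean-square stable & $p>2$ & $12$\\
The weakly coupled swarm reaches consensus & $p>1$ & $16$\\
An isolated particle is almost surely stable & $p>0$ & $24$\\
\hline
\end{tabular}
\caption{The three thresholds at full inertia $m=1$, as $k\to0$.}
\label{table:thresholds}
\end{table}

Table~\ref{table:thresholds} shows that neither classical single-particle criterion gives the boundary for the interacting swarm. The mean-square criterion is too restrictive, and the Lyapunov exponent criterion is too permissive.

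We can also compare with the limits studied in \cite{HKT}. There the bound on $c_1$ vanishes as $m\to1$ or $\alpha\to\infty$, and $\theta=0$ is excluded. Here the whole interval $0<c_1<12\min(1,\kappa)$ is admissible for every $m$, $\alpha$ and $\theta$. For fixed $c_1$ in this interval, the constants in Theorem~\ref{thm:above} remain bounded away from zero and infinity as $m\to1$, $\alpha\to\infty$ and $\theta\to0$. For a finite swarm, these three limits therefore do not destroy consensus. The cost is a small $c_2$, whose upper bound we have not made explicit and which may depend on $N$.

\section{Conclusion}\label{sec7}
Under the PSO coupling and for weak social attraction, consensus in CBO with memory is decided by the sign of $g(1)$, the growth rate of the first absolute moment of an isolated particle. The limit $c_2\to0$ also gives a route from PSO to first-order CBO that keeps the inertia. Memory supplies the friction, and at the threshold bursts supply Cauchy noise of any prescribed strength.

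Our results concern the formation of consensus in a finite swarm. They do not bound the distance from the consensus point to a minimizer, they are not uniform in $N$, and they do not decide consensus at $p=1$. The fourth limit needed to recover PSO, $\beta\to\infty$, is also not covered, because the memory rate then need not become constant near consensus. Finally, the stable limit is proved only for linear memory. For $\beta>0$ a burst evaluates the objective along its path, and we expect a jump law biased toward lower values of $J$. Identifying that law would show whether bursts help the search.

\begin{thebibliography}{99}
\bibitem{AAFH} P. Aceves-Sanchez, G. Albi, F. Ferrarese, and M. Herty. Consensus-based optimization with $\alpha$-stable jump processes. arXiv:2604.05626, 2026.
\bibitem{BS} P. H. Baxendale and D. W. Stroock. Large deviations and stochastic flows of diffeomorphisms. \emph{Probab. Theory Related Fields}, 80, 1988.
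\bibitem{BDY} P. Bianchi, R.-A. Dragomir, and Y. Yesbay. A continuous-time limit for particle swarm optimization. arXiv:2610.07373, 2026.
\bibitem{BB} T. Blackwell and D. Bratton. Examination of particle tails. \emph{J. Artif. Evol. Appl.}, Article 893237, 2008.
\bibitem{BHK} G. Borghi, H. Huang, and D. Kim. Long-time stability and convergence of particle swarm optimization. arXiv:2607.24696, 2026.
\bibitem{BIP} G. Borghi, H. Im, and L. Pareschi. Swarm-based optimization with jumps: a kinetic BGK framework and convergence analysis. arXiv:2507.00871, 2025.
\bibitem{CJLZ} J. A. Carrillo, S. Jin, L. Li, and Y. Zhu. A consensus-based global optimization method for high dimensional machine learning problems. \emph{ESAIM Control Optim. Calc. Var.}, 27, 2021.
\bibitem{CHQ} C. Cipriani, H. Huang, and J. Qiu. Zero-inertia limit: from particle swarm optimization to consensus-based optimization. \emph{SIAM J. Math. Anal.}, 54, 2022.
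\bibitem{CE} C. W. Cleghorn and A. P. Engelbrecht. Particle swarm stability: a theoretical extension using the non-stagnate distribution assumption. \emph{Swarm Intell.}, 12, 2018.
\bibitem{CK} M. Clerc and J. Kennedy. The particle swarm: explosion, stability, and convergence in a multidimensional complex space. \emph{IEEE Trans. Evol. Comput.}, 6, 2002.
\bibitem{DMMZ} E. Damek, S. Mentemeier, M. Mirek, and J. Zienkiewicz. Convergence to stable laws for multidimensional stochastic recursions: the case of regular matrices. \emph{Potential Anal.}, 38, 2013.
\bibitem{DH} B. Derrida and H. J. Hilhorst. Singular behaviour of certain infinite products of random $2\times2$ matrices. \emph{J. Phys. A}, 16, 1983.
\bibitem{EJH} A. Erskine, T. Joyce, and J. M. Herrmann. Stochastic stability of particle swarm optimisation. \emph{Swarm Intell.}, 11, 2017.
\bibitem{GGL} Z. Gao, Y. Guivarc'h, and \'E. Le Page. Stable laws and spectral gap properties for affine random walks. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 51, 2015.
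\bibitem{Goldie} C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.}, 1, 1991.
\bibitem{GP} S. Grassi and L. Pareschi. From particle swarm optimization to consensus based optimization: stochastic modeling and mean-field limit. \emph{Math. Models Methods Appl. Sci.}, 31, 2021.
\bibitem{GL} Y. Guivarc'h and \'E. Le Page. Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 52, 2016.
\bibitem{HHK} S.-Y. Ha, F. Hoffmann, and D. Kim. Uniform-in-time propagation of chaos for kinetic consensus-based optimization. arXiv:2605.20697, 2026.
\bibitem{HKT} F. Hoffmann, D. Kim, and R. Teegavarapu. From consensus-based optimization to particle swarm optimization: convergence guarantees under drift-diffusion coupling. arXiv:2609.17002, 2026.
\bibitem{HQR} H. Huang, J. Qiu, and K. Riedl. On the global convergence of particle swarm optimization methods. \emph{Appl. Math. Optim.}, 88, 2023.
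\bibitem{KST} D. Kalise, A. Sharma, and M. V. Tretyakov. Consensus-based optimization via jump-diffusion stochastic differential equations. \emph{Math. Models Methods Appl. Sci.}, 33, 2023.
\bibitem{KE} J. Kennedy and R. Eberhart. Particle swarm optimization. In \emph{Proc. IEEE Int. Conf. Neural Networks}, 1995.
\bibitem{Kesten} H. Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.}, 131, 1973.
\bibitem{KP} T. G. Kurtz and P. Protter. Weak limit theorems for stochastic integrals and stochastic differential equations. \emph{Ann. Probab.}, 19, 1991.
\bibitem{KS} S. Kusuoka and D. Stroock. Applications of the Malliavin calculus, Part II. \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.}, 32, 1985.
\bibitem{PTTM} R. Pinnau, C. Totzeck, O. Tse, and S. Martin. A consensus-based model for global optimization and its mean-field limit. \emph{Math. Models Methods Appl. Sci.}, 27, 2017.
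\bibitem{Poli} R. Poli. Mean and variance of the sampling distribution of particle swarm optimizers during stagnation. \emph{IEEE Trans. Evol. Comput.}, 13, 2009.
\bibitem{SV} D. W. Stroock and S. R. S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~3, 1972.
\bibitem{TKM} W. F. Thompson, R. A. Kuske, and A. H. Monahan. Reduced $\alpha$-stable dynamics for multiple time scale systems forced with correlated additive and multiplicative Gaussian white noise. arXiv:1705.08233, 2017.
\end{thebibliography}

\end{document}
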